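# The Price of Quasilinearization: Sharp Proximal Rates for $q$-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shu, Jiang, Shi and Wang analyze the proximal method on Hadamard manifolds by replacing the Riemannian inner product in the definition of geodesic convexity with the quasilinearized one. They call the resulting property $q$-convexity.

We determine what $q$-convexity yields on its own. It is strictly weaker than geodesic convexity on every non-flat Hadamard manifold. Even so, the proximal iterates converge to a minimizer, with error $O(1/t)$, for every step size $\eta$ and without a curvature lower bound. For $\eta<1$ the usual telescoping argument fails: iterates starting at distance $R$ from a minimizer can reach distance of order $R\eta^{-1/3}$. The worst-case error after $t\ge1/\eta$ steps is $\Theta(R^2/(\eta^{5/3}t))$, and this order is attained in dimension two.

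## 1 Introduction

Convergence proofs in geodesically convex ($g$-convex) optimization usually combine convexity with a triangle comparison that needs a curvature lower bound [17]. Shu, Jiang, Shi and Wang [16] use quasilinearization instead. They study $\min_{x\in\mathcal M}f(x)$ on a Hadamard manifold $\mathcal M$ through the proximal iteration
$$x_{t-1}=\operatorname{Exp}_{x_t}\big(\eta\operatorname{grad}f(x_t)\big).\tag{1}$$
They call a differentiable function $f$ *$q$-convex* if
$$f(x)\ge f(y)+Q_y(\operatorname{grad}f(y);x)\qquad\forall x,y\in\mathcal M,\tag{2}$$
where
$$Q_y(p;x):=\big\langle\overrightarrow{y\operatorname{Exp}_y(p)},\overrightarrow{yx}\big\rangle=\tfrac12\big(\|p\|^2+d^2(x,y)-d^2(x,\operatorname{Exp}_y(p))\big).$$

**Proposition 1** (Lemma 3 and Theorem 1 in [16]). *Every differentiable $g$-convex function $f$ is $q$-convex. If it has a minimizer $x^*$ with $d(x_0,x^*)\le R$, then (1) satisfies $f(x_t)-f(x^*)\le R^2/(\eta t)$.*

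Inequality (2) involves only distances, and it telescopes along (1). It also has a limitation: $Q_y(p;x)$ is not homogeneous in $p$. The telescoping argument with step $\eta$ needs (2) for $\eta f$. This is automatic for $g$-convex $f$, but (2) for $f$ supplies it only when $\eta\ge1$.

**Example 1.** In the hyperbolic plane, let $p$ be a unit vector orthogonal to $\operatorname{Exp}_y^{-1}(x)$, and let $r=d(x,y)$. The Riemannian inner product vanishes, whereas $Q_y(\eta p;x)=-\frac{\eta^2}{2}(r\coth r-1)+O(\eta^4)$. The slack that (2) grants to $f$ thus disappears when (2) is imposed on $\eta f$ with $\eta\to0$.

This leads to the following question.

> *Is $q$-convexity really weaker than $g$-convexity? If so, does the $1/t$ rate survive at step sizes for which the telescoping inequality is unavailable, and at what cost?* **(Q)**

We answer **(Q)** up to absolute constants.

- The two notions coincide if and only if $\mathcal M$ is flat (Theorem 1). Nevertheless, the Moreau envelope of a $q$-convex function, with parameter at least $1$, is $g$-convex (Proposition 2).
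- For any step sizes $\eta_t\le1$ with divergent sum, the iterates converge to a minimizer, and the error is $O(1/\sum_{i\le t}\eta_i)$ (Theorem 2).
- For a constant step $\eta<1$ and $t\ge1/\eta$, the worst-case error is $\Theta(R^2/(\eta^{5/3}t))$. Theorem 3 gives the sharp order for every pair $(\eta,t)$.

| | Objective | Step size | Largest distance to $x^*$ | Error |
|---|---|---|---|---|
| Bačák [4], Bento et al. [5] | $g$-convex | any $\eta$ | $R$ | $O(R^2/(\eta t))$ |
| Shu et al. [16] | $g$-convex | any $\eta$ | $R$ | $O(R^2/(\eta t))$ |
| **This work** | $q$-convex | $\eta\ge1$ | $R$ | $\Theta(R^2/(\eta t))$ |
| **This work** | $q$-convex | $1/t\le\eta<1$ | $\Theta(R\eta^{-1/3})$ | $\Theta(R^2/(\eta^{5/3}t))$ |

*Table 1. Worst-case behavior of (1) over Hadamard manifolds. No row assumes a curvature lower bound or a bounded domain.*

### 1.1 Prior Arts

The proximal method on Hadamard manifolds is due to Ferreira and Oliveira [9], and rates for $g$-convex objectives appear in [4, 5, 13]. Quasilinearization was introduced by Berg and Nikolaev [6]. Ahmadi Kakavandi and Amini [1] used it to define subgradients of convex functions.

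Inequality (2) is the discrete evolution variational inequality of Ambrosio, Gigli and Savaré [2, Chapter 4], imposed at a single step size. The closest nonconvex notion is the Euclidean prox-convexity of Grad and Lara [10], who run the method at the step size for which their inequality is assumed. Leuştean, Nicolae and Sipoş [12] impose compatibility conditions on the whole family of resolvents in use. Our concern is with steps below the scale of the hypothesis. To reach them we use global slopes and telescoping differences of squared slopes, both familiar from minimizing movements [2, 14].

Other variants of convexity in nonpositive curvature include strong quasiconvexity [15] and horospherical convexity [7]. Ferreira et al. [8] support $g$-convex functions by negative multiples of Busemann functions, and the cones in Section 4 are close relatives of these supports. Kristály et al. [11] prove flatness results for different convexity conditions. The relation between convexity of sets and uniqueness of projections is studied in [3].

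Section 2 compares the two convexities. Section 3 states the rates and proves the upper bounds. Section 4 constructs the matching examples.

## 2 Quasilinearization and $q$-Convexity

### 2.1 Hadamard Manifolds and Notations

Throughout, $\mathcal M$ is a finite-dimensional Hadamard manifold with distance $d$ and Riemannian inner product $\langle\cdot,\cdot\rangle_y$. For each $z$, the function $\frac12d^2(\cdot,z)$ is smooth and $1$-strongly $g$-convex, with gradient $-\operatorname{Exp}_y^{-1}(z)$ at $y$. The Moreau envelope of $F:\mathcal M\to(-\infty,\infty]$ with parameter $s>0$ is
$$F_s(u)=\inf_x\Big\{F(x)+\frac{d^2(x,u)}{2s}\Big\}.$$

### 2.2 Quasilinearization

The quasilinearized inner product is
$$\langle\overrightarrow{xy},\overrightarrow{zw}\rangle=\tfrac12\big(d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\big).$$
It is symmetric, and additive under $\overrightarrow{xy}+\overrightarrow{yz}=\overrightarrow{xz}$. On a Hadamard manifold it satisfies the Cauchy–Schwarz inequality $|\langle\overrightarrow{xy},\overrightarrow{zw}\rangle|\le d(x,y)\,d(z,w)$ [6].

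**Lemma 1.** *Let $x,y\in\mathcal M$ and $p\in T_y\mathcal M$.*

*(a) The function $\omega(s)=Q_y(sp;x)$ is concave on $\mathbb R$, with $\omega(0)=0$ and $\omega'(0)=\langle p,\operatorname{Exp}_y^{-1}(x)\rangle_y$.*

*(b) With $\beta=d(x,\operatorname{Exp}_y(p))-\|p\|$, we have*
$$-\|p\|\beta\le Q_y(p;x)\le-\|p\|\beta+\tfrac12d^2(x,y).$$

*Proof.* Part (a) follows from the strong convexity and the gradient of $\frac12d^2(\cdot,x)$. For (b), note that $Q_y(p;x)=-\|p\|\beta+\frac12(d^2(x,y)-\beta^2)$ and $|\beta|\le d(x,y)$. ∎

Part (a) contains the comparison $Q_y(p;x)\le\langle p,\operatorname{Exp}_y^{-1}(x)\rangle_y$ of [16]. It also shows that multiplication by a constant $\ge1$ preserves $q$-convexity.

**Lemma 2.** *Suppose $F(y)<\infty$ and $F(x)\ge F(y)+Q_y(p;x)$ for all $x$. Then $F_s$ is differentiable at $v=\operatorname{Exp}_y(sp)$, and its gradient $p'$ there satisfies*
$$F_s(u)\ge F_s(v)+Q_v(p';u)\qquad\forall u.$$
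*If $s\ge1$, then also $F_s(u)\ge F_s(v)+\langle p',\operatorname{Exp}_v^{-1}(u)\rangle_v$ for all $u$.*

*Proof.* Let $z=\operatorname{Exp}_y(p)$. Split $\overrightarrow{yx}=\overrightarrow{yv}+\overrightarrow{vu}+\overrightarrow{ux}$ and apply Cauchy–Schwarz to get
$$Q_y(p;x)\ge s\|p\|^2+\langle\overrightarrow{yz},\overrightarrow{vu}\rangle-\|p\|\,d(u,x).$$
Consequently,
$$F(y)+\tfrac s2\|p\|^2+\langle\overrightarrow{yz},\overrightarrow{vu}\rangle\le F_s(u)\le F(y)+\frac{d^2(y,u)}{2s}.$$
Both bounds are smooth in $u$, and they agree at $u=v$. So $F_s$ is differentiable at $v$, and $p'$ is the velocity at $v$ of the geodesic $\tau\mapsto\operatorname{Exp}_y(\tau p)$.

With $\omega(\tau)=Q_v(\tau p';u)$, additivity gives $\langle\overrightarrow{yz},\overrightarrow{vu}\rangle=\omega(1-s)-\omega(-s)$. By concavity, this is at least $\omega(1)-\omega(0)$, and at least $\omega'(0)$ when $s\ge1$. ∎

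### 2.3 The Two Convexities

**Theorem 1.** *The following are equivalent:*

1. *$\mathcal M$ is flat.*
2. *Every $q$-convex function on $\mathcal M$ is $g$-convex.*
3. *The average of any two $q$-convex functions on $\mathcal M$ is $q$-convex.*

*Proof.* If $\mathcal M$ is flat, then (2) is ordinary convexity.

Otherwise, choose a small nonzero $p\in T_o\mathcal M$ in a plane of negative curvature. Let $o_\pm=\operatorname{Exp}_o(\pm p)$ and $u_\pm=\frac12d^2(\cdot,o_\mp)$, so that $\operatorname{grad}u_\pm(o)=\pm p$. Let $A\succeq I$ be the Hessian of $\frac12(u_++u_-)$ at $o$. For a unit vector $e\perp p$,
$$A(e,e)=1-\tfrac13\operatorname{sec}(e,p)\|p\|^2+O(\|p\|^3),$$
so the largest eigenvalue $\alpha$ of $A$ exceeds $1$. Let $v$ be a corresponding unit eigenvector, and fix $\theta\in(\alpha,2\alpha-1)$. Then $2A-I-\theta\,v\otimes v\succ0$.

Let $0\le\chi\le1$ be smooth, supported in $B(o,r)$, and equal to $1$ near $o$. Put
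$$\ell(x)=\langle v,\operatorname{Exp}_o^{-1}(x)\rangle_o,\qquad\psi=\theta N^{-2}\chi\cos(N\ell),\qquad f_\pm=u_\pm+\psi.$$
For fixed $r$, we have $\|\psi\|_{C^1}=O(1/N)$ and $\operatorname{Hess}\psi\succeq-\theta\,d\ell\otimes d\ell-O(1/N)$. We check (2) for $f_\pm$, taking first $r$ small and then $N$ large.

If $x,y\in B(o,2r)$, then $z=\operatorname{Exp}_y(\operatorname{grad}f_\pm(y))$ is close to $o_\pm$. Hence $\operatorname{Hess}(f_\pm+\frac12d^2(\cdot,z))\succeq I$ on this ball. That function is stationary at $y$, which gives (2).

For any other pair, either both points lie outside the support of $\psi$, or $d(x,y)\ge r$. In both cases the strong convexity of $u_\pm$ gives the $g$-convexity inequality for $f_\pm$ at this pair, and hence (2).

The average of $f_+$ and $f_-$ is stationary at $o$, where its Hessian $A-\theta\,v\otimes v$ has a negative eigenvalue. Stationary points of $q$-convex functions are global minimizers, so the average is not $q$-convex. In particular, $f_+$ and $f_-$ are not both $g$-convex. ∎

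## 3 The Proximal Method for $q$-Convex Optimization over Hadamard Manifolds

We first check that (1) is well defined.

**Proposition 2.** *Let $f$ be $q$-convex, $\eta>0$ and $z\in\mathcal M$. The equation $z=\operatorname{Exp}_y(\eta\operatorname{grad}f(y))$ has exactly one solution $y=J_\eta z$, and*
$$f(x)+\frac{d^2(x,z)}{2\eta}\ge f(y)+\frac{d^2(y,z)}{2\eta}+\frac{d^2(x,y)}{2\max\{1,\eta\}}\qquad\forall x.\tag{3}$$
*The envelope $f_\eta$ is $q$-convex, and it is $g$-convex if $\eta\ge1$.*

*Proof.* For any $y$, write $p=\operatorname{grad}f(y)$ and $G=\|p\|$. Lemma 1(b) and the triangle inequality give
$$f(x)\ge f(y)+sG^2-G\,d(x,\operatorname{Exp}_y(sp)),\qquad0\le s\le1.\tag{4}$$
The case $s=0$ shows that $f+d^2(\cdot,z)/(2\eta)$ is coercive. Any minimizer of it solves the equation.

Let $y$ be any solution. If $\eta\ge1$, then $Q_y(p;x)\ge Q_y(\eta p;x)/\eta$ by Lemma 1(a), which gives (3). If $\eta<1$, insert
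$$d^2(x,\operatorname{Exp}_y(p))\le\big(d(x,z)+(1-\eta)G\big)^2\le\frac{d^2(x,z)}\eta+(1-\eta)G^2$$
into (2). Uniqueness follows from (3), and the last assertion follows from Lemma 2. ∎

For small steps, the last term of (3) is too small to telescope. We instead compare a block of small steps with one large step.

**Theorem 2.** *Let $f$ be $q$-convex with a minimizer $x^*$, and let $d(x_0,x^*)\le R$. Let $x_t=J_{\eta_t}x_{t-1}$ with $0<\eta_t\le1$. Put*
$$\tau_t=\sum_{i=1}^t\eta_i,\qquad\delta_t=f(x_t)-f(x^*),\qquad D_t=\max\Big\{4R,\ 102\big(R\delta_0\min\{\tau_t,1\}\big)^{1/3}\Big\}.$$
*Then, for all $t\ge1$,*
$$d(x_t,x^*)\le D_t,\qquad\delta_t\le\frac{4D_t^2}{\tau_t}.$$
*If $\tau_t\to\infty$, then $x_t$ converges to a minimizer.*

*Proof.* Assume $R>0$. Write $G_t=\|\operatorname{grad}f(x_t)\|$ and $r_t=d(x_t,x^*)$. Apply (4) with $(y,s)=(x_t,\eta_t)$ and with $(y,s)=(x_{t-1},0)$ to obtain
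$$\eta_tG_t^2\le\delta_{t-1}-\delta_t\le\eta_tG_{t-1}G_t,\qquad\delta_t+\eta_tG_t^2\le G_tr_{t-1}.\tag{5}$$
In particular, $G_t$ is nonincreasing and $\eta_tG_t\le r_{t-1}$.

**Step 1: a length bound for short times.** Let $\ell_t=R+\sum_{i=1}^t\eta_iG_i$. Then $r_t\le\ell_t\le2\ell_{t-1}$, and (5) gives
$$\delta_t\ell_t\le(\delta_t+\eta_tG_t^2)\ell_{t-1}\le\delta_{t-1}\ell_{t-1}.$$
Thus $\delta_t\ell_t\le R\delta_0$. If $\ell_t>2R$, let $j$ be the last index with $\ell_j\le\ell_t/2$. Then $\ell_j\ge\ell_t/4$, and
$$\frac{\ell_t^2}4\le(\ell_t-\ell_j)^2\le\tau_t\sum_{i=j+1}^t\eta_iG_i^2\le\tau_t\delta_j\le\frac{4R\delta_0\tau_t}{\ell_t}.$$
Hence
$$r_t\le\max\{2R,(16R\delta_0\tau_t)^{1/3}\}.\tag{6}$$

**Step 2: the rate in terms of the largest distance.** Fix $T$, and let $\rho=\max_{0\le t\le T}r_t$. Define $G(\tau)=G_t$ on $(\tau_{t-1},\tau_t]$. By (5),
$$\int_\tau^{\tau_T}G^2\le\rho\,G(\tau),\qquad0<\tau\le\tau_T.$$
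Monotonicity gives $\frac\tau2G(\tau)^2\le\rho\,G(\tau/2)$. So the finite number $S=\sup_{\tau\le\tau_T}\tau G(\tau)$ satisfies $S^2\le4\rho S$. Therefore
$$G_t\le\frac{4\rho}{\tau_t},\qquad\delta_t\le\frac{4\rho^2}{\tau_t},\qquad1\le t\le T.\tag{7}$$
It remains to prove $\rho\le D_T$. For $\tau_T\le1$, this follows from (6).

**Step 3: a block is almost one large step.** Let $t_0=0$, and let $t_{k+1}$ be the first index, if any, with $\tau_{t_{k+1}}\ge\tau_{t_k}+1$. Put $y_k=x_{t_k}$ and $g_k=G_{t_k}$. The duration $s$ of block $k$ lies in $[1,2]$.

Let $\Phi=f+d^2(\cdot,y_k)/(2s)$. With sums taken over the block, (5) and Cauchy–Schwarz give
$$\Phi(y_{k+1})\le f(y_k)-\sum\eta_iG_i^2+\frac1{2s}\Big(\sum\eta_iG_i\Big)^2\le f(y_k)-\frac s2g_{k+1}^2.$$
By (4), $f\ge f(y_k)-g_k\,d(\cdot,y_k)$, so $\min\Phi\ge f(y_k)-\frac s2g_k^2$. Since $s\ge1$, inequality (3) yields
$$d(y_{k+1},J_sy_k)\le e_k:=2\sqrt{g_k^2-g_{k+1}^2}.$$
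Also by (3), the map $J_s$ does not increase the distance to any minimizer $\bar x$. Hence
$$d(y_{k+1},\bar x)\le d(y_k,\bar x)+e_k.\tag{8}$$

**Step 4: the errors are summable.** Consider only blocks completed by time $T$. By (7), $g_k\le4\rho/k$, and therefore
$$\sum_{n\le k<2n}e_k\le2\sqrt n\,g_n\le\frac{8\rho}{\sqrt n},\qquad\sum_{k\ge n}e_k\le\frac{28\rho}{\sqrt n}.$$
An unfinished block starting at some $t_k\ge t_n$ has length at most $4\rho/n$. Take $n=2^{12}$. Then (8) gives $r_t\le r_{t_n}+\rho/2$ for $t_n\le t\le T$. All earlier indices, and $t_n$ itself, have $\tau_t\le2n$ and are covered by (6). Thus
$$\rho\le\max\{2R,(2^{17}R\delta_0)^{1/3}\}+\rho/2,$$
which proves $\rho\le D_T$ for $\tau_T\ge1$.

Finally, suppose $\tau_t\to\infty$. The iterates are bounded, $\delta_t\to0$, and $\sum_ke_k<\infty$. A cluster point $\bar x$ of $(y_k)$ is a minimizer, and (8) forces $y_k\to\bar x$. Block $k$ has length at most $2g_k\to0$, so $x_t\to\bar x$. ∎

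Let $W(\eta,t,R)$ be the supremum of $f(x_t)-f(x^*)$ for iteration (1). The supremum is over all Hadamard manifolds, all $q$-convex $f$ with a minimizer $x^*$, and all $x_0$ with $d(x_0,x^*)\le R$.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for all $\eta,R>0$ and $t\ge1$,*
$$c_1\frac{R^2}{\eta t}\min\{t,\lceil1/\eta\rceil\}^{2/3}\ \le\ W(\eta,t,R)\ \le\ c_2\frac{R^2}{\eta t}\min\{t,\lceil1/\eta\rceil\}^{2/3}.$$
*The lower bound already holds for rotationally symmetric Hadamard surfaces.*

*Proof of the upper bound.* For $\eta\ge1$, inequality (3) gives $\delta_t\le\delta_{t-1}$ and $2\eta\delta_t\le r_{t-1}^2-r_t^2$. So $\delta_t\le R^2/(2\eta t)$. The distance to each minimizer is nonincreasing, so the iterates also converge.

For $\eta<1$, (5) gives $r_1\le2R$ and $\delta_1\le G_1(R-\eta G_1)\le R^2/(4\eta)$. This settles $t=1$. For $t\ge2$, apply Theorem 2 starting from $x_1$. The resulting radius is $O(R\min\{t,1/\eta\}^{1/3})$, and the elapsed time is at least $\eta t/2$. ∎

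The lower bound is proved next. Together with (7), it shows that the radius $R\min\{t,1/\eta\}^{1/3}$ is also of the correct order.

## 4 The Worst-Case Construction

We use a flat disc surrounded by strong negative curvature. Inside the disc, the distance to a remote point looks like a Euclidean cone with apex on the boundary circle. A function with large gradient can therefore be $q$-convex while being supported only by concave cones.

We build such a function whose iterates start next to the minimizer and travel the long way around the circle. They then reach an almost flat region at a fixed distance from the minimizer.

Identify $\mathbb R^2$ with $\mathbb C$, and write $u\cdot v=\operatorname{Re}(u\bar v)$. Let $\mathbb D$ be the closed unit disc, and let $\mathbb D_b=b\,\mathbb D$.

### 4.1 Cones and the Surface

Let $y\in\mathbb D$ and $p\ne0$, with $p\cdot y<0$ if $|y|=1$. Let $a$ be the point where the ray $\{y+\tau p:\tau>0\}$ meets the unit circle. Define
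$$K_{y,p}(x)=|p|\big(|y-a|-|x-a|\big),\qquad K_{y,0}=0.$$

**Lemma 3.** *(a) We have*
$$K_{y,p}(x)\ge p\cdot(x-y)-\frac{|p|}{2|a-y|}|x-y|^2.$$
*In particular, if $z=y+\tau p\in\mathbb D$ with $\tau>0$, then $y$ minimizes $K_{y,p}+|\cdot-z|^2/(2\tau)$.*

*(b) If $|x|\le|y|$, then $\lambda\mapsto K_{y,p+\lambda y}(x)$ is nonincreasing on its interval of definition.*

The proof is in the Appendix.

**Lemma 4.** *For $0<b<1$ and $\theta>0$, there is a rotationally symmetric Hadamard metric on $\mathbb C$, Euclidean on $\mathbb D$, such that*
$$Q_y(p;x)\le K_{y,p}(x)+\big(\tfrac12+\theta|p|\big)|x-y|^2\qquad\forall x,y\in\mathbb D_b,\ p\in\mathbb C.$$

*Proof.* Take the metric $dr^2+\varphi(r)^2d\vartheta^2$ with $\varphi=r+N\chi(r)$. Here $\chi$ is smooth and convex, zero on $[0,1]$, and positive on $(1,\infty)$. The metric is complete and has curvature $-\varphi''/\varphi\le0$. Segments in $\mathbb D$ are geodesics, so distances within $\mathbb D$ are Euclidean.

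Let $p\ne0$ and $z=\operatorname{Exp}_y(p)$. By Lemma 1(b), it suffices to prove
$$d(x,z)-d(y,z)\ge|x-a|-|y-a|-\theta|x-y|^2.\tag{9}$$
If $z$ lies on the segment $[y,a]$, this follows from the triangle inequality.

Otherwise $|z|>1$. The unit-speed geodesic from $x\in\mathbb D_b$ to $z$ leaves $\mathbb D$ at a point $a_x$, and $a_y=a$. Its Clairaut constant is $\nu_x=\operatorname{Im}(\bar xa_x)/|a_x-x|\in[-b,b]$. Outside $\mathbb D$ its radius increases, so
$$a_x=\frac z{|z|}e^{-i\Theta(\nu_x)},\qquad\Theta(\nu)=\int_1^{|z|}\frac{\nu\,dr}{\varphi\sqrt{\varphi^2-\nu^2}}.$$
On $[-b,b]$,
$$|\Theta'|\le\beta_N:=(1-b^2)^{-3/2}\int_1^\infty\varphi^{-2}\,dr,$$
and $\beta_N\to0$ as $N\to\infty$.

The Clairaut constant and the vector $(x-a)/|x-a|$ are $L$-Lipschitz functions of $(x,a)\in\mathbb D_b\times\partial\mathbb D$, for some $L=L(b)$. Hence
$$|a_x-a_y|\le\beta_NL\big(|x-y|+|a_x-a_y|\big).$$
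For large $N$, this gives $|a_x-a_y|\le2\beta_NL|x-y|$.

The gradient of $d(\cdot,z)$ at $x$ is $(x-a_x)/|x-a_x|$. It therefore differs from the gradient of $|\cdot-a|$ by at most $2\beta_NL^2|x-y|$. Integration along $[y,x]$ proves (9) once $\beta_NL^2\le\theta$. ∎

### 4.2 A Function Supported by Cones

For $x\in\mathbb D$, the real-linear map $A_x\xi=\xi+x\bar\xi$ is symmetric, with eigenvalues $1\pm|x|$. It produces cones through the identity
$$|A_xw|=|w|\,|x-a|,\qquad a=-w/\bar w.\tag{10}$$

Set $\Lambda=125$. Let $0<\gamma\le1/50$ be an absolute constant, to be fixed in Lemma 6, and let $0<\varepsilon\le\gamma/4$ and $0<\kappa\le\gamma$. Put $c=-3e^{-i\gamma}$. For $\zeta\in\mathbb C$, write $X=2+\operatorname{Re}\zeta$ and $Y=\operatorname{Im}\zeta-\varepsilon X$. Define
$$H(\zeta)=\max_{0\le m\le6/\varepsilon}\{2m(6X-Y)-m^2Y\},\qquad\Psi(\zeta)=\Lambda\big(|\zeta-c|^2-|2+c|^2+H(\zeta)\big),$$
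$$F(x)=\min_{|\xi|\le1}\Psi(A_x\xi),\qquad\widetilde F(x)=\max\{F(x),\ \kappa|x-1|\},\qquad x\in\mathbb D.$$

The function $H$ is convex and nonnegative, and it vanishes at $c$ and at $-2$. When $X>0$, the maximizer $m$ is unique: the expression is strictly concave in $m$ if $Y>0$, and strictly increasing if $Y\le0$. So $H$ is $C^1$ there, with
$$\nabla H=12m\nabla X-(m^2+2m)\nabla Y.$$
For $|\zeta|\le2$ and $\zeta\ne-2$, it follows that
$$2\Lambda\le|\nabla\Psi(\zeta)|\le9\Lambda(2+m^2)\le P:=330\Lambda/\varepsilon^2.\tag{11}$$
The lower bound uses $\nabla H\cdot(\zeta-c)\ge0$ and $|\zeta-c|\ge1$.

Thus $F$ and $\widetilde F$ are $P$-Lipschitz. Since $A_1\mathbb D=[-2,2]$, we have $F(1)=0$. Hence $1$ is the unique minimizer of $\widetilde F$, with value $0$.

**Lemma 5.** *Let $y\in\mathbb D$, $|\xi_0|=1$, $\zeta_0=A_y\xi_0\ne-2$ and $w=-\nabla\Psi(\zeta_0)$. Suppose $A_yw$ is a positive multiple of $\xi_0$. Then $F(y)=\Psi(\zeta_0)$, and $p=-w\xi_0$ satisfies*
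$$F(x)\ge F(y)+K_{y,p}(x)+|x-y|^2\qquad\forall x\in\mathbb D.\tag{12}$$
*If $|y|<1$, every minimizer $\xi_0$ in the definition of $F(y)$ satisfies these hypotheses, and $F$ is differentiable at $y$ with gradient $p$.*

*Proof.* If $|y|<1$, then $A_y$ is invertible and $w\ne0$ by (11). So a minimizer satisfies $\xi_0=A_yw/|A_yw|$.

In general, put $a=-w/\bar w$. Since $A_yw=\bar w(y-a)$, we have $p=|w|(a-y)/|a-y|$, so $a$ is the apex of $K_{y,p}$.

Let $|x|<1$, and write $F(x)=\Psi(\zeta)$ with $\zeta=A_x\xi$ and $|\xi|=1$. By symmetry of $A_x$ and (10),
$$\mu:=|x-a|-\frac{w\cdot\zeta}{|w|}\ge0,\qquad w\cdot\zeta_0=|w||y-a|.$$
Strong convexity of $\Psi$ gives
$$F(x)\ge\Psi(\zeta_0)+K_{y,p}(x)+|w|\mu+\Lambda|\zeta-\zeta_0|^2.$$
In the Appendix we verify
$$|x-y|^2\le125\big(\mu+|\zeta-\zeta_0|^2\big).\tag{13}$$
So $F(x)\ge\Psi(\zeta_0)+K_{y,p}(x)+|x-y|^2$, and this extends to $\mathbb D$ by continuity. Taking $x=y$ gives $F(y)=\Psi(\zeta_0)$.

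Finally, if $|y|<1$, then $F$ lies between $F(y)+K_{y,p}$ and $x\mapsto\Psi(A_x\xi_0)$. These are differentiable at $y$ and agree there, so $\nabla F(y)=p$. ∎

Where the second branch of $\widetilde F$ is active, slopes can be small, and we need affine supports.

**Lemma 6.** *If $\gamma$ is a sufficiently small absolute constant, the following holds for all admissible $\varepsilon$ and $\kappa$. Whenever $|y|<1$ and $F(y)\le\kappa|y-1|$,*
$$F(x)\ge F(y)+\nabla F(y)\cdot(x-y)\qquad\text{for all }|x|<1.$$

*Proof.* Take $\xi_0,\zeta_0$ as in Lemma 5. Let $Z=\zeta_0+2$, so that $X=\operatorname{Re}Z>0$. We have
$$\xi_0Z=y-1+(1+\xi_0)^2,\qquad|1+\xi_0|^2\le2X,$$
and hence $|y-1|\le3|Z|$. Expanding $|\zeta_0-c|^2$ in the hypothesis gives
$$|Z|^2+X\le6\sin\gamma\,\operatorname{Im}Z+\gamma|Z|.$$
Thus $|Z|\le7\gamma$. Using $|Z|\le X+|\operatorname{Im}Z|$, we also get $\operatorname{Im}Z>0$ and $(1-\gamma)X\le7\gamma\operatorname{Im}Z$. Therefore $\operatorname{Im}Z\ge7X$ and $Y\ge6X$, so $H$ and $\nabla H$ vanish at $\zeta_0$.

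For $\xi=-e^{i\psi}$ with $|\psi|\le\pi$,
$$|A_x\xi-c|=|q(\psi)-x|,\qquad q(\psi):=3e^{i(\psi-\gamma)}-e^{2i\psi}.$$
Let $\psi_0$ correspond to $\xi_0$, and put $n=q(\psi_0)-y$. Optimality gives $n\cdot q'(\psi_0)=0$. Since $H\ge0$, it suffices to prove that
$$|q(\psi)-x|^2-|n|^2+2n\cdot(x-y)=|q(\psi)-x-n|^2+2n\cdot\big(q(\psi)-q(\psi_0)\big)\tag{14}$$
is nonnegative for all $\psi$ and all $x\in\mathbb D$. Indeed, this gives an affine minorant of $F$ that touches it at $y$.

As $\gamma\to0$, we have $\psi_0\to0$ and $n\to1$, uniformly in $y,\varepsilon,\kappa$. Moreover, $q$ converges in $C^2$ to
$$q_*(\psi)=1+e^{i\psi}(3-2\cos\psi).$$
Since $(\operatorname{Re}q_*)''(0)=1$, there is a fixed interval around $0$ on which $n\cdot q$ is convex for all small $\gamma$. On that interval $n\cdot q$ is minimized at $\psi_0$, so (14) is nonnegative.

Outside that interval, (14) converges uniformly to a quantity that is at least
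$$4(1-\cos\psi)^2+2(1-\cos\psi)(2\cos\psi-1)=2(1-\cos\psi).$$
This is bounded away from zero there, so (14) is positive for small $\gamma$. ∎

Fix such a $\gamma$. The proximal iterates of $F$ on $\mathbb D$ follow the circle.

**Lemma 7.** *Let $h=\varepsilon/(9P)=\varepsilon^3/(2970\Lambda)$. There are angles $4\varepsilon=\phi_0<\phi_1<\dots<\pi-\gamma$, with increments at most $\varepsilon/9$, such that the points $z_t=e^{2i\phi_t}$ have the following properties.*

*(a) For $t\ge1$, the point $z_t$ is the unique minimizer of $F+|\cdot-z_{t-1}|^2/(2h)$ over $\mathbb D$.*

*(b) If $\phi_t\le\pi/2$, then $F(z_t)>2\kappa$.*

*Proof.* For $\phi\in[4\varepsilon,\pi-\gamma]$, put $\zeta=2e^{i\phi}$ and write $w=-\nabla\Psi(\zeta)=e^{i\phi}(u+iv)$ with $u,v$ real. Here
$$Y=X(\tan(\phi/2)-\varepsilon)\ge\varepsilon X>0,$$
so $mY=(6X-Y)_+\ge6X-2$. Using $X\le4$, we compute
$$\zeta\cdot\nabla H=m(6X-24-Y)-2\varepsilon(m^2+2m)\le2-6X-2\varepsilon m^2,$$
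$$\zeta\cdot\nabla|\zeta-c|^2=8-2\zeta\cdot c\le6X-4+12\gamma.$$
Adding these and using (11),
$$u\ge\Lambda(\tfrac12+\varepsilon m^2)\ge\varepsilon|w|/9.\tag{15}$$

If $v=0$, then (15) shows that $\zeta$ minimizes $\Psi$ over $2\mathbb D$. The unique minimizer is $2e^{i(\pi-\gamma)}$, since this point is nearest to $c$ and $H$ vanishes there. As $\frac d{d\phi}\Psi(2e^{i\phi})=-2v$, we conclude that $v>0$ for $\phi<\pi-\gamma$, and $v=0$ at $\pi-\gamma$.

For $y=e^{2i\phi}$ we have $A_yw=2ue^{i\phi}$. So Lemma 5 applies with $\xi_0=e^{i\phi}$ and $p=-y(u+iv)$. In particular $F(y)=\Psi(\zeta)$, which exceeds $\Lambda$ when $\phi\le\pi/2$. This gives (b).

Given $\phi_{t-1}$, the function $\alpha\mapsto\sin2\alpha-h\,v(\phi_{t-1}+\alpha)$ is negative at $0$ and positive at $\min\{\varepsilon/9,\pi-\gamma-\phi_{t-1}\}$. Choose a zero $\alpha$ in between, and set $\phi_t=\phi_{t-1}+\alpha$. At $y=z_t$,
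$$\frac{z_{t-1}-y}h=-y(v\tan\alpha+iv)=p+\lambda y,\qquad\lambda=u-v\tan\alpha.$$
By (15), $\sin\alpha\le u/|w|$, so $\lambda\ge0$. Now (12) and Lemma 3 prove (a). ∎

### 4.3 Passing to the Manifold

For $0<b<1$, take the surface of Lemma 4 with $\theta=(1-b)/(4P)$. Put $s=1-b$, and define
$$\Phi_b(v)=\min_{x\in\mathbb D_b}\Big\{\widetilde F(x)+\frac{d^2(x,v)}{2s}\Big\}.$$

**Lemma 8.** *The function $\Phi_b$ is differentiable and $q$-convex on the whole surface.*

*Proof.* Fix a point $z$ of the surface. Let $y$ minimize $\widetilde F+\frac12d^2(\cdot,z)$ over $\mathbb D_b$, and put $p=\operatorname{Exp}_y^{-1}(z)$. We claim that
$$\widetilde F(x)\ge\widetilde F(y)+Q_y(p;x)\qquad\forall x\in\mathbb D_b.\tag{16}$$
First-order optimality gives $p=p_0+\lambda y$. Here $p_0$ is a convex combination of the gradients of the active branches of $\widetilde F$, $\lambda\ge0$, and $\lambda=0$ unless $|y|=b$. In particular,
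$$\lambda y\cdot(x-y)\le-\tfrac\lambda2|x-y|^2\qquad\forall x\in\mathbb D_b.$$

If $F(y)\le\kappa|y-1|$, both branches lie above their tangent planes at $y$, by Lemma 6. So $\widetilde F(x)\ge\widetilde F(y)+p\cdot(x-y)$, and Lemma 1(a) gives (16).

Otherwise $\widetilde F(y)=F(y)$ and $p_0=\nabla F(y)$. There are two cases.

- If $\lambda\ge P/(1-b)$, then (12) and Lemma 3(a) give $F(x)\ge F(y)+p\cdot(x-y)$, and we conclude as before.
- If $\lambda<P/(1-b)$, then $\theta|p|\le\frac12$. Lemma 4, Lemma 3(b) and (12) give
$$Q_y(p;x)\le K_{y,p}(x)+|x-y|^2\le K_{y,p_0}(x)+|x-y|^2\le F(x)-F(y).$$

This proves (16). By (16), the minimizer $y=J(z)$ is unique, and by compactness it depends continuously on $z$.

Given any $v$, Brouwer's theorem gives a fixed point of the self-map
$$y\mapsto J\big(\operatorname{Exp}_y(s^{-1}\operatorname{Exp}_y^{-1}(v))\big)$$
of $\mathbb D_b$. Thus $v=\operatorname{Exp}_y(sp)$ for a pair $(y,p)$ satisfying (16). Apply Lemma 2 to the function equal to $\widetilde F$ on $\mathbb D_b$ and to $+\infty$ elsewhere. ∎

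*Proof of the lower bound in Theorem 3.* Fix the number of steps $T$. Multiplying distances by $\lambda$ and $f$ by $\lambda^2$ preserves (1) and (2), so it suffices to treat one value of $R$. Let $h_0$ be the value of $h$ in Lemma 7 at $\varepsilon=\gamma/4$.

Suppose first that $\eta>h_0$. On the Euclidean plane, take a radial Huber function with slope $R/(4\eta T)$ outside the disc of radius $R/2$, and start at radius $R$. The iterate $x_T$ has radius $3R/4$, so its error is at least $R^2/(16\eta T)$. This suffices, since $h_0$ is absolute.

Now let $\eta\le h_0$. Choose $\varepsilon$ and $\kappa$ so that
$$h=\max\{\eta,h_0/T\},\qquad\kappa=\frac{\gamma h_0}{hT}.$$
These parameters are admissible, and $hT\kappa\le\gamma^2/64$.

**Step 1: a limiting trajectory.** Run (1) on $\Phi_b$ with step $h$ from $x_0=z_0$. Let $y_t$ attain the minimum defining $\Phi_b(x_t)$. The pair $(y_t,x_t)$ is a joint minimizer of the two nested problems. By induction,
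$$x_t=\frac{hy_t+sx_{t-1}}{h+s}\in\mathbb D,$$
and $y_t$ minimizes $\widetilde F+|\cdot-x_{t-1}|^2/(2(h+s))$ over $\mathbb D_b$.

If $\widetilde F(y_t)>2\kappa$, then $y_t$ also solves this problem with $F$ in place of $\widetilde F$. Indeed, optimality then gives
$$\frac{x_{t-1}-y_t}{h+s}=\nabla F(y_t)+\lambda y_t,$$
with $\lambda$ as in Lemma 8, and we apply (12) and Lemma 3.

Let $b\to1$ along a subsequence on which $x_t$ and $y_t$ converge, necessarily to a common point $\bar x_t$, for $1\le t\le T$. Put $\bar x_0=z_0$. By continuity, $\bar x_t$ minimizes $\widetilde F+|\cdot-\bar x_{t-1}|^2/(2h)$ over $\mathbb D$. If $\widetilde F(\bar x_t)>2\kappa$, it also minimizes the corresponding expression with $F$.

**Step 2: the bound $\widetilde F(\bar x_T)\ge\kappa\gamma/2$.** We may assume that there is a first index $j\le T$ with $\widetilde F(\bar x_j)\le2\kappa$. By Lemma 7, $j\ge1$ and $\bar x_t=z_t$ for $t<j$.

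We must have $F(z_j)\le2\kappa$. Otherwise $\widetilde F\ge F$, with equality at $z_j$, would force $\bar x_j=z_j$ and contradict the choice of $j$. So $\phi_j>\pi/2$, and
$$|\bar x_{j-1}-1|=2\sin\phi_{j-1}\ge\gamma.$$
Step $j$ has length at most $2hP\le\gamma/4$. Each later step decreases $\widetilde F$ by at least its squared length divided by $2h$. Hence
$$|\bar x_T-\bar x_j|\le\sqrt{2hT\,\widetilde F(\bar x_j)}\le2\sqrt{hT\kappa}\le\gamma/4.$$
Therefore $|\bar x_T-1|\ge\gamma/2$, which proves the bound.

**Step 3: rescaling.** A minimizer $x_b^*$ of $\widetilde F$ over $\mathbb D_b$ also minimizes $\Phi_b$. As $b\to1$, we have $x_b^*\to1$ and $\min\Phi_b\to0$. Also $|z_0-1|<8\varepsilon$ and $\Phi_b(x_T)\ge\widetilde F(y_T)$. So for some $b$ close to $1$,
$$d(x_0,x_b^*)\le R:=8\varepsilon=2\gamma(h/h_0)^{1/3},\qquad\Phi_b(x_T)-\min\Phi_b\ge\kappa\gamma/4.$$
Since $h\ge\eta$, the function $f=(h/\eta)\Phi_b$ is $q$-convex. Its iterates with step $\eta$ are the same points $x_t$, and
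$$f(x_T)-\min f\ge\frac{\gamma^2h_0}{4\eta T}=\frac{h_0}{16}\,\frac{R^2}{\eta T}\,\min\{T,h_0/\eta\}^{2/3}.$$
This proves the lower bound. ∎

## 5 Conclusion

On every non-flat Hadamard manifold, $q$-convexity admits objectives that are not $g$-convex. The proximal method still minimizes them at rate $1/t$ for every step size, and the worst-case cost of a step $\eta<1$ is a factor of order $\eta^{-2/3}$. The threshold $1$ reflects the normalization in (2). If $\lambda f$ is $q$-convex for some possibly unknown $\lambda>0$, the results apply to $\lambda f$ with step $\eta/\lambda$.

Our lower bound concerns iteration (1), and its surface depends on $\eta$ and $t$. We have not determined the sharp dependence on $\eta$ on a fixed manifold such as hyperbolic space, or the rate of explicit gradient steps under $q$-convexity.

## Appendix: Two Planar Computations

*Proof of Lemma 3.* Put $e=x-y$, $K=K_{y,p}(x)$, $k=|p||a-y|>0$ and $E=p\cdot e-K$. Squaring $k-K=|p||x-a|$ gives
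$$K^2+2kE=|p|^2|e|^2.\tag{17}$$
Since $|K|\le|p||e|$, we have $0\le E\le|p|^2|e|^2/(2k)$. This is the inequality in (a). If $z=y+\tau p\in\mathbb D$, then $|a-y|\ge\tau|p|$, so
$$K\ge p\cdot e-\frac{|e|^2}{2\tau}=\frac{|y-z|^2-|x-z|^2}{2\tau}.$$

For (b), put $b=|y|$ and $\sigma=p\cdot y$. The condition $|a|=1$ reads
$$k^2+2k\sigma=(1-b^2)|p|^2.\tag{18}$$
In particular $k+\sigma>0$. Replace $p$ by $p+\lambda y$ and differentiate in $\lambda$. Equation (18) gives
$$k'=1-b^2-\frac k{k+\sigma}\le1-b^2.$$
Since $|x|\le|y|$, we have $y\cdot e\le-|e|^2/2$. Differentiating (17) and using (18),
$$(k-K)K'=k'E+k\,y\cdot e-\sigma|e|^2\le\Big(\frac{(1-b^2)|p|^2}{2k}-\frac k2-\sigma\Big)|e|^2=0.$$
For $|x|<1$ we have $k-K>0$, so $K'\le0$. Continuity covers $|x|=1$ and any value of $\lambda$ at which $p+\lambda y$ vanishes. ∎

*Proof of (13).* For $|\omega|=1$ we have $A_{\omega^2x}(\omega\xi)=\omega A_x\xi$. After such a rotation, we may assume $w>0$ and $a=-1$. Put $r=|1+x|$ and $r_0=|1+y|$. Then $1+y=r_0\xi_0$, and
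$$\zeta=(1+x)\bar\xi+2i\operatorname{Im}\xi,\qquad\zeta_0=r_0+2i\operatorname{Im}\xi_0,\qquad|1+x-r\xi|^2=2r\mu\le4\mu.$$
With $\sigma=2\sqrt\mu+|\zeta-\zeta_0|$, it follows that
$$|r-r_0|\le\sigma,\qquad|\operatorname{Im}\xi-\operatorname{Im}\xi_0|\le\sigma/2.$$

Let $\xi'=|\operatorname{Re}\xi|+i\operatorname{Im}\xi$. Since $\operatorname{Re}(1+x)\ge0$, we have $|1+x-r\xi'|\le\sigma$. The condition $|y|\le1$ gives $r_0\le2\operatorname{Re}\xi_0$, and so
$$r_0|\operatorname{Re}\xi'-\operatorname{Re}\xi_0|\le2\big|(\operatorname{Im}\xi)^2-(\operatorname{Im}\xi_0)^2\big|\le2\sigma.$$
Thus $r_0|\xi'-\xi_0|\le3\sigma$, and
$$|x-y|\le|1+x-r\xi'|+|r-r_0|+r_0|\xi'-\xi_0|\le5\sigma.$$
Finally, $\sigma^2\le5(\mu+|\zeta-\zeta_0|^2)$ by Cauchy–Schwarz. ∎
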